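\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,xspace}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{dfn}{Definition}

\newcommand\GMk{GM$k$\xspace}
\newcommand\Mk{M$k$\xspace}
\newcommand\GMf{$\text{GM$k$}_{\text{filt}}$\xspace}
\newcommand\GMtwof{$\text{GM2}_{\text{filt}}$\xspace}
\newcommand\Mtwof{$\text{M2}_{\text{filt}}$\xspace}
\newcommand\diag{\operatorname{diag}}
\newcommand\R{\mathbb R}

\begin{document}
\begin{frontmatter}

\title{Estimating Trees When the Filter Is Unknown: Identifiability under Count-Dependent Ascertainment Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Likelihood analyses of morphological characters correct for ascertainment bias by assuming that the rule used to select characters is known. Allman, Holder and Rhodes showed that if the rule is to keep exactly the parsimony-informative characters, then trees with at least $8$ leaves are identifiable under the general Markov model.

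We drop the assumption that the rule is known. A character may be kept with any unknown probability that depends on the numbers of taxa in each state and is positive for informative characters. For two states, every tree with at least $7$ leaves is identifiable at all parameter values, and $7$ is best possible. For $k$ states the same holds beyond an explicit but large number of leaves. On binary trees with generic parameters, $7$ leaves suffice for $k\le5$ and $9$ for $k\le 29$. In that case the numerical parameters and the selection rule are identified as well, up to an unavoidable reweighting of the states.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A morphological data matrix contains only the characters that somebody noticed and chose to record. Following the treatment of restriction sites by \citet{Fel92}, \citet{Lewis} allowed for this by conditioning the likelihood on characters being variable. \citet{Nyl} conditioned instead on their being parsimony-informative. See \citet{TG} for a later study of corrections of this kind.

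Such a correction is useful only if the filtered distribution still determines the tree. For unfiltered data from the $k$-state general Markov model \GMk, the tree was shown to be identifiable by \citet{Steel}, and the numerical parameters by \citet{Chang}. \citet{AR08} obtained generic results when constant patterns are obscured by invariable sites. The work closest to ours is that of \citet{AHR}. They proved that the parsimony-informative patterns determine any tree with at least eight taxa, and the numerical parameters on a known tree with at least seven. Extending an example of \citet{SHP}, they also showed that four taxa are too few.

These theorems require all informative characters to have the same chance of being recorded. As \citet{AHR} themselves stress, the real biases of character coding are hard to specify. A state shared by half of the taxa may be more easily noticed than one shared by two. Characters with many states may be avoided. In genetic data, discovering variants in a small random panel makes the chance of inclusion depend on allele frequency \citep{Nielsen,Clark}. An error in the assumed rule can be serious. We give an example in which losing a quarter of the evenly divided characters makes a star tree fit the parsimony-informative model \emph{exactly} on a tree with a false clade.

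\medskip

In this paper the selection rule is an unknown parameter. We assume only that the chance of keeping a character depends on how many taxa show each state, and that it is not zero for informative characters. A rule of this form disappears from the likelihood if each character is conditioned on its own state counts, a classical device for removing nuisance parameters \citep{Andersen}. The question is whether the tree can still be recovered.

For two-state characters we answer this completely: seven taxa suffice, for all trees and all parameter values, and six do not. This strengthens the two-state case of the tree theorem of \citet{AHR} in both the filter and the number of taxa. For any number of states, we prove that all sufficiently large trees are identifiable at all parameter values. For large trees of bounded degree, and for generic parameters on small binary trees, we also determine exactly how much of the numerical parameters and of the filter can be recovered. We know of no earlier result identifying trees under an unspecified filter of this kind.

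We borrow from \citet{AHR} the idea of fixing the states of some taxa in order to let others vary. Rank tests on flattenings are standard \citep{AR06}, as is the use of Kruskal's theorem for hidden variables \citep{AMR}. The new difficulty is that the determinants used in earlier proofs combine patterns with different state counts, and an unknown filter weights their terms differently.

\smallskip

Our results have limits. For $k\ge3$, the bound valid at all parameter values is far larger than eight, so it does not replace the earlier bound when the filter is known. We do not treat filters that favor particular taxa, or rate variation among characters. Nor do we study how many characters are needed.

\section{Models with an unknown filter}

Trees are unrooted, have leaves labeled by the taxa $1,\dots,n$, and have no nodes of degree $2$. They need not be binary. We write $T|_Y$ for the tree induced on a set $Y$ of taxa.

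Let $k\ge2$. The model \GMk on $T$ has a distribution $\boldsymbol\pi$ on the states $[k]$ at an internal root, and a Markov matrix $M_e$ on each edge. As in \citet{AHR}, we always require that
\begin{enumerate}
\item[(1)] $\boldsymbol\pi$ and every $M_e$ have positive entries, and
\item[(2)] every $M_e$ is invertible.
\end{enumerate}
In the submodel \Mk, the distribution $\boldsymbol\pi$ is uniform and each $M_e$ has equal off-diagonal entries. Let $P(x)>0$ be the probability of the pattern $x\in[k]^n$ at the leaves. Given $T$, the distribution $P$ determines the numerical parameters up to the choice of root and the naming of states at internal nodes \citep{Chang}. We therefore treat $P$ itself as the numerical parameter.

The \emph{composition} of a pattern $x$ is the vector $c(x)\in\mathbb N^k$ that counts the occurrences of each state. A composition, or a pattern having it, is \emph{(parsimony-)informative} if at least two counts are $2$ or more.

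\begin{dfn}
A \emph{filter} is a non-zero function $w$ from compositions to $[0,1]$. It is \emph{admissible} if it is positive on all informative compositions. The distribution of the retained characters is
\[
Q(x)=\frac{w(c(x))P(x)}{\sum_y w(c(y))P(y)}.
\]
The model \GMf has parameters $(T,P,w)$, with $w$ admissible. Submodels such as \Mtwof are defined in the same way.
\end{dfn}

The variable-only and informative-only models correspond to two particular admissible filters. The tree is \emph{identifiable} if any two triples $(T,P,w)$ and $(T',P',w')$ with the same $Q$ have $T=T'$. For two such triples, $w$ and $w'$ have the same support, and there is a positive function $\rho$ with
\begin{equation}\label{eq:rho}
P'(x)=\rho(c(x))\,P(x)\qquad\text{whenever } w(c(x))>0.
\end{equation}

One ambiguity in the numerical parameters cannot be avoided. For $t\in\R_{>0}^k$ write $t^c=\prod_z t_z^{c_z}$. The distribution proportional to $t^{c(x)}P(x)$ is called a \emph{tilt} of $P$. It arises from \GMk on the same tree (Appendix~\ref{app:tools}), and with a filter proportional to $t^{-c}w(c)$ it gives the same $Q$. We say $(T,P,w)$ is \emph{identifiable up to tilt} if every triple giving the same $Q$ arises in this way. For this it is enough that $T'=T$ and $P'$ is a tilt of $P$, since the form of $w'$ then follows.

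\section{Results}

We start with a negative result for small trees.

\begin{thm}\label{thm:six}
Under \Mtwof, the $6$-taxon star and the tree whose only internal edge is $12|3456$ can give the same distribution. This occurs with all substitution probabilities in $(0,1/2)$, with both filters symmetric in the two states, and with the filter on the second tree keeping exactly the informative characters.
\end{thm}

An explicit example is given in Appendix~\ref{app:six}. One more taxon removes the problem. For two states, named $0$ and $1$, a filter is a function of the number of $1$s.

\begin{thm}\label{thm:two}
Let $k=2$ and $n\ge7$. Suppose $w$ is positive at four consecutive values among $1,\dots,n-1$. If $(T,P,w)$ and $(T',P',w')$ give the same distribution, then $T=T'$.
\end{thm}

An admissible filter is positive at $2,3,4,5$ when $n\ge7$. Since the example of Theorem~\ref{thm:six} also yields examples with four and five taxa, we obtain the exact threshold.

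\begin{cor}\label{cor:two}
For $n\ge4$, the tree is identifiable under \GMtwof if, and only if, $n\ge7$.
\end{cor}

Theorem~\ref{thm:two} covers stricter filters too. If the retained characters are those whose rarer state occurs at least $r\ge2$ times, with any positive weights, then $2r+3$ taxa suffice. The proof is in Appendix~\ref{app:two}.

\smallskip

To state the results for any number of states, put $f(D)=k^2D^{3k}$.

\begin{thm}\label{thm:all}
Let $k\ge2$ and $n\ge4+f(f(k^6+11))$. Then every $n$-taxon tree is identifiable under \GMf and its submodels.
\end{thm}

We have not tried to optimize this bound. Its size comes mainly from nodes of high degree. Such nodes can also hide the numerical parameters: on a star with identical edges, $P$ depends only on composition, so any two such distributions differ by a filter. When degrees are bounded, we need fewer taxa and recover more.

\begin{thm}\label{thm:bounded}
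Let $D\ge2$. If all nodes of $T$ have degree at most $D+1$ and $n\ge4+f(D)$, then every triple $(T,P,w)$ of \GMf is identifiable up to tilt. In particular, this holds for binary trees with $n\ge4+k^28^k$.
\end{thm}

The competing tree $T'$ may have any degrees. Theorem~\ref{thm:bounded} is proved in Appendix~\ref{app:bounded}, and the proof of Theorem~\ref{thm:all} is completed in Appendix~\ref{app:all}.

Far fewer taxa are needed if a null set of parameters is excluded.

\begin{thm}\label{thm:generic}
Let $m\ge4$ be an integer with $m!>4k$, and let $T$ be binary with $n\ge2m-1$ taxa. For numerical parameters outside a proper algebraic subset, and for every admissible $w$, the triple $(T,P,w)$ is identifiable up to tilt. Thus $7$ taxa suffice for $k\le5$, and $9$ for $k\le29$.
\end{thm}

Here the competing tree need not be binary, and its parameters need not be generic. The proof is in Appendix~\ref{app:generic}.

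\smallskip

The names of morphological states are often arbitrary, and then the tilt disappears.

\begin{cor}
In Theorems~\ref{thm:bounded} and~\ref{thm:generic}, suppose that $w$ and $w'$ are both invariant under permuting the states, or that $P$ and $P'$ both arise from \Mk. Then $P'=P$, and $w'$ is a constant multiple of $w$.
\end{cor}

\begin{proof}
In either case $t^c$ is a symmetric function of the informative composition $c$. Comparing counts $(n-2,2)$ and $(2,n-2)$ for states $a,b$ gives $t_a^{n-4}=t_b^{n-4}$.
\end{proof}

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Non-identifiability of 6-taxon trees}\label{app:six}

\begin{proof}[Proof of Theorem~\ref{thm:six}]
Give the edges to taxa $1,2$ substitution probability $a/(1+a)$, the other pendant edges $b/(1+b)$, and the internal edge $\theta$. The star is the case $\theta=0$. Consider a pattern with $j$ ones on $\{1,2\}$ and $i$ ones on $\{3,4,5,6\}$. Up to a factor common to all patterns, its probability is
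\[
p_jb^i+p_{2-j}b^{4-i},\qquad\text{where } p_j=(1-\theta)a^{j-1}+\theta a^{1-j}.
\]
On the star take $a=1/6$ and $b=1/2$, so $(p_0,p_1,p_2)=(6,1,1/6)$. On the other tree take $b=1/3$, let $a\approx0.123$ be the smaller root of $a+1/a=74/9$, and put $\theta=(2/9-a)/(1/a-a)\approx0.012$. Then $(p_0,p_1,p_2)=(8,1,2/9)$. The values for $j=0,1,2$ are
\[
\begin{array}{l|cc}
 & i+j=2 & i+j=3\\ \hline
\text{star} & \frac1{24}(37,15,13) & \frac16(5,3,5)\\[3pt]
12|3456 & \frac2{81}(37,15,13) & \frac2{27}(5,3,5)
\end{array}
\]
and those for $i+j=4$ follow by exchanging the states. Take $(w(2),w(3),w(4))$ to be $(1,\frac34,1)$ on the star and $(1,1,1)$ on the other tree, with $w=0$ elsewhere. The two rows become proportional.
\end{proof}

Conditioning on state $0$ at taxon $6$, or at taxa $5$ and $6$, gives GM2 distributions on two different trees with five or four taxa (see the discussion of slices below). Their ratio on informative patterns still depends only on composition. This gives the remaining cases of Corollary~\ref{cor:two}.

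\section{Slices, cuts, and ranks}\label{app:tools}

We collect some standard facts in the form we need. The entrywise product is written $\circ$, and $\propto$ denotes proportionality.

Call a $k\times k$ matrix \emph{regular} if it is invertible and has positive entries. Regularity is preserved on multiplying by a regular matrix or a positive diagonal one. A \emph{tree tensor} on $T$ is an array
\[
P(x)=\sum_h\prod_{e=(u,v)}M_e(h_u,h_v)
\]
with all $M_e$ regular, where $h$ runs over the assignments of states to nodes that extend $x$.

A \GMk distribution is a tree tensor, as $\boldsymbol\pi$ can be absorbed into an edge. Conversely, every tree tensor is a positive multiple of a \GMk distribution. To see this, work from the leaves to the root, dividing each row of $M_e$ by its sum and moving these sums into the edge above, or into $\boldsymbol\pi$ at the root. Tilting multiplies each pendant matrix by $\diag(t)$, so it preserves tree tensors.

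Fixing the states of all taxa outside a set $Y$, with $|Y|\ge2$, gives a \emph{slice} of $P$. A slice is a tree tensor on $T|_Y$. Indeed, each removed subtree contributes a positive diagonal factor, and suppressing a node of degree $2$ multiplies matrices.

A \emph{branch} at an internal node $v$ is a component of $T-v$ together with its edge to $v$. For a pattern $x$ on the leaves of some of the branches, summing over their internal states gives a positive vector $U(x)\in\R^k$, indexed by the state at $v$. We call it the \emph{vector of $x$ at $v$}. It is the entrywise product of the vectors of the individual branches. Moreover:
\begin{itemize}
\item[(R)] If the state of one of these leaves runs through $[k]$ and the others are fixed, the resulting $k$ vectors are the columns of a regular matrix.
\end{itemize}

\begin{dfn}
Let $C,R$ be disjoint sets of at least two taxa each. Then $C|R$ is a \emph{cut} of $T$ if the subtrees spanned by $C$ and by $R$ share no edge. The \emph{top} of $C$ is the node of its subtree nearest to that of $R$, and likewise for $R$.
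\end{dfn}

Thus $C|R$ fails to be a cut exactly when $T$ displays a resolved quartet $ip|jq$ with $i,j\in C$ and $p,q\in R$. Cuts survive the contraction of edges. At the top of $C$, at least two branches meet $C$, and none meets both $C$ and $R$. Any slice on $C\cup R$ factors as
\begin{equation}\label{eq:cut}
P(x,y)=U(x)^{\mathsf T}N\,V(y),
\end{equation}
where $U,V$ are the vectors at the two tops, and $N$ is regular or the identity.

\begin{lem}\label{lem:quartet}
For a tree tensor on four taxa, the $k^2\times k^2$ flattening with rows $(x_1,x_2)$ and columns $(x_3,x_4)$ has rank at most $k$ if $12|34$ is a cut. Otherwise it is invertible.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:cut}. On the tree $13|24$ the flattening is $(M_1\otimes M_2)^{\mathsf T}\Lambda(M_3\otimes M_4)$, where the diagonal matrix $\Lambda$ lists the $k^2$ positive entries of the central matrix. The tree $14|23$ is symmetric.
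\end{proof}

We use two further published facts.
\begin{itemize}
\item A tree is determined by its induced $4$-leaf trees, and a rooted tree by its induced rooted $3$-leaf trees \citep[Chapter 6]{SS}.
\item (A special case of \citealp{Kruskal}.) Suppose $\sum_{g=1}^k a_g\otimes b_g\otimes c_g=\sum_{g=1}^k a'_g\otimes b'_g\otimes c'_g$, where each of the six families is a basis of $\R^k$. Then for some permutation $\sigma$ we have $a'_{\sigma(g)}\propto a_g$, $b'_{\sigma(g)}\propto b_g$ and $c'_{\sigma(g)}\propto c_g$ for all $g$.
\end{itemize}

\section{Identifiability of trees: two states}\label{app:two}

In this appendix the states are $0,1$, and the \emph{level} $|x|$ of a pattern is its number of ones. The main work concerns six taxa and four levels, one level more than in Appendix~\ref{app:six}.

\begin{lem}\label{lem:key}
Let $P,P'$ be tree tensors on $6$-taxon trees $T,T'$. Suppose that $P'(x)=\rho_{|x|}P(x)$ for $1\le|x|\le4$. If $12|3456$ is a cut of $T$, then it is a cut of $T'$.
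\end{lem}

\begin{proof}
Suppose not. Then the path from $1$ to $2$ in $T'$ has $s\ge2$ interior nodes. Let $B_1,\dots,B_s$ be the sets of leaves hanging from them, in order. For a pattern $y$ on $\{3,4,5,6\}$, the $2\times2$ matrix $X(y)=P'(\cdot,\cdot,y)$ is a positive multiple of
\[
N_0\diag(1,r_1)N_1\cdots\diag(1,r_s)N_s.
\]
Here the $N_i$ are fixed regular matrices, and $r_i>0$ depends only on the states in $B_i$. By (R), changing exactly one of those states changes $r_i$.

By \eqref{eq:cut}, the matrices $P(\cdot,\cdot,y)$ lie in a space of dimension $2$. On each of the levels $|y|=1$ and $|y|=2$, the matrix $X(y)$ is the entrywise product of $P(\cdot,\cdot,y)$ with a fixed matrix. Hence:
\begin{itemize}
\item[$(*)$] Any three matrices $X(y)$ with a common level $|y|\in\{1,2\}$ are linearly dependent.
\end{itemize}

\noindent\emph{Step 1: $s=2$.}
If $s\ge3$, choose $p\in B_1$, $q\in B_2$, $\ell\in B_3$, and fix the remaining leaf at $0$. Up to scalars and fixed invertible factors on each side,
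\[
X(y)=G^{y_p}N(y_q)H^{y_\ell},\qquad N(z)=N_1\diag(1,\tau_z)N_2,
\]
where $G,H$ are positive, diagonal and not scalar, and $\tau_0\ne\tau_1$. Let $Z$ be the entrywise quotient of $N(1)$ by $N(0)$.

The matrices $GN(0)$ and $N(0)H$ are independent. By $(*)$ at level $1$, their span contains $N(1)$. So $Z_{ij}$ is a function of $i$ plus a function of $j$, which gives
\[
Z_{00}+Z_{11}=Z_{01}+Z_{10}.
\]
At level $2$, multiply the three matrices by $G^{-1}$ on the left and $H^{-1}$ on the right. We find that $N(0)$ lies in the span of $G^{-1}N(1)$ and $N(1)H^{-1}$, so
\[
Z_{00}^{-1}+Z_{11}^{-1}=Z_{01}^{-1}+Z_{10}^{-1}.
\]
The pairs $Z_{00},Z_{11}$ and $Z_{01},Z_{10}$ therefore have the same sum and the same product. Thus $Z_{00}$ equals $Z_{01}$ or $Z_{10}$. This says that $N(0)$ and $N(1)$ have proportional first rows or proportional first columns. Both are impossible, since $N_1,N_2$ are regular and $\tau_0\ne\tau_1$.

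\smallskip
\noindent\emph{Step 2: One of $B_1,B_2$ is a single leaf.}
After removing $N_0,N_2$ and dividing entrywise by $N_1$, we may replace $X(y)$ by the rank-one matrix $(1,r_1)^{\mathsf T}(1,r_2)$. On each of levels $1$ and $2$ there are two patterns that differ by moving a one from $B_1$ to $B_2$. They differ in both $r_1$ and $r_2$. The only rank-one matrices in the span of their two matrices are multiples of one of the two. So by $(*)$, on each of these levels $(r_1,r_2)$ takes exactly two values, and either coordinate determines the other.

Suppose $|B_1|=|B_2|=2$. Level $1$ gives $r_1(10)=r_1(01)$. Both $r_1(00)$ and $r_1(11)$ differ from $r_1(10)$, so level $2$ gives $r_1(00)=r_1(11)$. At the node where the two leaves of $B_1$ join, the vectors of $00,10,01,11$ have coordinate ratios $\tau,\tau a,\tau b,\tau ab$, with $a,b>0$ and $a,b\ne1$. Since $r_1$ is an injective function of this ratio, $a=b$ and $ab=1$, a contradiction.

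After relabeling, then, $B_1=\{3\}$ and $B_2=B=\{4,5,6\}$. Taking $y_3=0$ above shows that $r_2$ is constant on the patterns of level $1$ on $B$, and on those of level $2$. Levels $0$ and $3$ have one pattern each. So $r_2$ depends only on the level of the pattern on $B$.

\smallskip
\noindent\emph{Step 3: A normal form for both tensors.}
Now write patterns as $(x,z)$, with $x$ on $\{1,2,3\}$ and $z$ on $B$. By Step 2, the vectors $P'(\cdot,z)$ with a given level $|z|$ are proportional. For $|z|=1$, all patterns $(x,z)$ have level between $1$ and $4$, so the three vectors $P(\cdot,z)$ are proportional too.

It follows that $123|456$ is a cut of $T$. Otherwise $T$ displays $ip|jq$ with $i,j\le3$ and $p,q\in B$. Fixing the other two leaves at $0$ then gives an $ij|pq$ flattening with two proportional columns, contrary to Lemma~\ref{lem:quartet}.

So $P(x,z)=A(x)^{\mathsf T}U(z)$, where $U(z)$ is the vector at the top of $B$ in $T$. By (R), $A(000)$ and $A(100)$ are independent. Comparing $P$ with $P'$ at these two values of $x$, for $|z|=1$ and $|z|=2$, shows that $U_1(z)/U_0(z)$ depends only on $|z|$. Some leaf of $B$ is alone in its branch at the top. Changing its state from $0$ to $1$ multiplies $U_1/U_0$ by a constant $\lambda\ne1$. Hence $U_1(z)/U_0(z)$ is a constant times $\lambda^{|z|}$. The same applies in $T'$. Absorbing the constants,
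\begin{align*}
P(x,z)&=\varphi(z)\bigl(A_0(x)+A_1(x)\lambda^{|z|}\bigr),\\
P'(x,z)&=\varphi'(z)\bigl(A'_0(x)+A'_1(x)(\lambda')^{|z|}\bigr).
\end{align*}
Here $\varphi=U_0$ and $\varphi'=U'_0$ are products over the branches at the respective tops. By renaming the states at the tops, we may assume $\lambda,\lambda'>1$.

\smallskip
\noindent\emph{Step 4: $A(100)$ and $A(010)$ are independent.}
Otherwise $P(1,0,0,z)=\kappa P(0,1,0,z)$ for some $\kappa$ and all $z$. Apply \eqref{eq:cut} to the cut $12|3456$ of $T$. The vectors of the patterns $(0,z)$ span $\R^2$ by (R), so the vector of $10$ on $\{1,2\}$ is $\kappa$ times that of $01$. Thus $P(1,0,\cdot)=\kappa P(0,1,\cdot)$ identically. The same relation holds for $P'$ when taxa $5,6$ are in state $0$, since only levels $1,2,3$ occur. The $12|34$ flattening of this slice of $P'$ then has two proportional rows. But $T'$ displays $13|24$, so this contradicts Lemma~\ref{lem:quartet}.

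\smallskip
\noindent\emph{Step 5: $\rho_1,\dots,\rho_4$ is a geometric sequence.}
For every $z$,
\[
\frac{P(100,z)}{P(010,z)}=\frac{P'(100,z)}{P'(010,z)}.
\]
By Step 3 this reads $\psi(\lambda^j)=\psi'((\lambda')^j)$ for $j=0,1,2,3$, where $\psi,\psi'$ are fractional linear functions. By Step 4, $\psi$ is not constant, and hence neither is $\psi'$. Such functions preserve cross-ratios, and
\[
\frac{(\lambda^3-1)(\lambda^2-\lambda)}{(\lambda-1)(\lambda^3-\lambda^2)}=\lambda+1+\lambda^{-1}.
\]
Therefore $\lambda'=\lambda$ and $\psi'=\psi$. The coefficients of $\psi$ and $\psi'$ are then proportional, so $A'(010)=\kappa A(010)$ for some $\kappa>0$. Comparing $P'(010,z)$ with $P(010,z)$ gives
\[
\kappa\,\varphi'(z)=\rho_{1+|z|}\,\varphi(z)\qquad\text{for all }z.
\]
In each tree, at most one of the three pairs in $B$ shares a branch at the top. So some pair $p,q$ is separated in both trees. With the third leaf fixed, $\varphi$ and $\varphi'$ are positive rank-one matrices in $(z_p,z_q)$. Fixing that leaf at $0$ and then at $1$ yields $\rho_1\rho_3=\rho_2^2$ and $\rho_2\rho_4=\rho_3^2$.

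\smallskip
\noindent\emph{Step 6: The contradiction.}
By Step 5, after tilting and rescaling $P$ we have $P=P'$ on levels $1$ to $4$. Fix taxa $5,6$ at $1,0$. The $12|34$ flattenings of the two slices agree except possibly at the entry $1111$, so their ranks differ by at most $1$. By Lemma~\ref{lem:quartet}, one has rank at most $2$ and the other has rank $4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $w$ be positive at $j+1,\dots,j+4$. Exchanging the states if necessary, we may assume $0\le j\le n-6$. Given any six taxa, fix the others in a pattern of level $j$. By \eqref{eq:rho}, Lemma~\ref{lem:key} applies to the two slices, in either order. So $T$ and $T'$ have the same cuts with parts of sizes $2$ and $4$.

Let $A|B$ be the split of an internal edge of $T$, with $|B|\ge|A|$. Then $|B|\ge4$. Any two taxa of $A$ and four of $B$ form a cut of $T'$, so $A|B$ is a cut of $T'$. Let $v$ be the top of $A$ in $T'$. If $A$ or $B$ occupies a single branch at $v$, then $A|B$ is a split of $T'$.

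Otherwise, choose $a\in A$ in a smallest branch meeting $A$, and $b\in B$ in a smallest branch meeting $B$. At least $n/2$ taxa, hence at least four, lie outside these two branches, and they include members of both $A$ and $B$. Choose a set $Z$ of four of them that meets both. Then $\{a,b\}|Z$ is a cut of $T'$. It is not a cut of $T$, where both spanned subtrees contain the edge $A|B$. This is a contradiction.

Every split of $T$ is thus a split of $T'$, and by symmetry $T=T'$.
\end{proof}

\section{Identifiability of trees and numerical parameters: bounded degree}\label{app:bounded}

From now on $k$ is arbitrary, and $P,P'$ are tree tensors on $T,T'$ that satisfy \eqref{eq:rho} for all informative patterns. Let $e_1,\dots,e_k$ be the unit vectors, and let $\Delta_m$ be the set of compositions with sum $m$. We first show that it suffices to control $\rho$ on one small set.

\begin{lem}\label{lem:extend}
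Two tree tensors on the same $n$-taxon tree are equal if, for some $c\in\Delta_{n-3}$, they agree on all patterns with composition in $c+\Delta_3$.
\end{lem}

\begin{proof}
We use induction on $n$, the case $n=3$ being trivial. Let $n>3$, and let $1,2$ be leaves with a common neighbor. Write the first tensor as
\[
\sum_gM_1(g,x_1)M_2(g,x_2)W_g(x_3,\dots,x_n),
\]
and the second in the same way with primes. Fixing taxa $4,\dots,n$ in a pattern of composition $c$ gives equal slices. By (R) and Kruskal's theorem, we may permute the index $g$ and move scalars into $W'$ so that $M'_1=M_1$ and $M'_2=M_2$.

Choose a state $b$ with $c_b>0$. The slices at $x_2=b$ agree on $c-e_b+\Delta_3$, so they are equal by induction. As $M_1$ is invertible and $M_2$ is positive, $W'=W$.
\end{proof}

Call $\rho$ \emph{flat} if there are an informative $c\in\Delta_{n-4}$ and $t\in\R_{>0}^k$ such that $\rho(c+\delta)=t^\delta$ for all $\delta\in\Delta_4$.

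\begin{lem}\label{lem:flat}
If $\rho$ is flat, then $T'=T$ and $P'$ is a multiple of a tilt of $P$.
\end{lem}

\begin{proof}
After tilting and rescaling $P$, the two tensors agree on $c+\Delta_4$. Given four taxa, fix the others in a pattern of composition $c$. The slices are equal, so by Lemma~\ref{lem:quartet} the two induced trees have the same cuts, and hence coincide. Thus $T'=T$, and Lemma~\ref{lem:extend} applies to $c+e_1+\Delta_3$.
\end{proof}

To prove flatness, we show that patterns of a single composition can span all $k$ dimensions at a node. This needs a way to isolate one term of a sum.

Order positive vectors $\mu\in\R^k$, up to proportionality, by the lexicographic order of $(\mu_2/\mu_1,\dots,\mu_k/\mu_1)$. Entrywise multiplication by a positive vector preserves this order strictly, and entrywise inversion reverses it. No two rows of a regular matrix are tied.

\begin{lem}\label{lem:isolate}
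Suppose $\sum_{i\in I}a_i\,\mu_i^1\otimes\dots\otimes\mu_i^m=0$, where the $\mu_i^j$ are non-zero vectors and $m\ge|I|-1$. If $\mu_{i_0}^j\not\propto\mu_i^j$ for all $j$ and all $i\ne i_0$, then $a_{i_0}=0$.
\end{lem}

\begin{proof}
Assign a different position $j$ to each $i\ne i_0$. In that position apply a linear form that vanishes on $\mu_i^j$ but not on $\mu_{i_0}^j$. In each unused position $j$ apply any form that is non-zero on $\mu_{i_0}^j$.
\end{proof}

Put $L=k^2$, $b_1=L$ and $b_{d+1}=D^3b_d+L$. Then
\[
b_k=L\,\frac{D^{3k}-1}{D^3-1}\le\frac{f(D)}7.
\]

\begin{lem}\label{lem:span}
Consider a rooted tree with regular edge matrices, in which every non-leaf node has between $2$ and $D$ children. For a node $u$, let $V_u(\gamma)\subseteq\R^k$ be the span of the vectors at $u$ of the patterns of composition $\gamma$ on the leaves below $u$. If $1\le d\le k$ and $u$ has at least $b_d$ leaves below it, then there is a composition $\gamma_0$ with $\dim V_u(\gamma_0+\delta)\ge d$ for all $\delta\in\Delta_L$.
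\end{lem}

\begin{proof}
The case $d=1$ is clear. Assume the claim for some $d<k$, and let $u$ have at least $b_{d+1}$ leaves below it. Starting at $u$, move repeatedly to a child with the most leaves. Stop at the first node $u_2$ at which at least $L$ leaves have been left behind. It has at least $D^2b_d$ leaves below it. Two more moves give nodes $u_1$ and $u_0$, and $u_0$ has at least $b_d$ leaves below it. Take $\gamma_0$ for $u_0$ by induction.

It is enough to find one $\gamma$ with $\dim V_{u_2}(\gamma)>d$. Indeed, each pattern $y$ on the leaves left behind gives an invertible map carrying $V_{u_2}(\gamma)$ into $V_u(\gamma+c(y))$, and these compositions include a translate of $\Delta_L$.

Choose a leaf below $u_1$ but not below $u_0$, and a leaf below $u_2$ but not below $u_1$. Call their states $z$ and $z'$. Fix all other leaves that are below $u_2$ but not below $u_0$. The vectors at the three nodes then satisfy
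\[
U_{u_1}=m_z\circ E_0U_{u_0},\qquad U_{u_2}=\tilde m_{z'}\circ EU_{u_1},
\]
where $E_0,E$ are regular, and $m_z,\tilde m_z$ are the columns of regular matrices $M,\tilde M$. Define
\begin{align*}
S^0_\delta&=E_0V_{u_0}(\gamma_0+\delta)&&(\delta\in\Delta_L),\\
S^1_\delta&=\sum_{z:\,\delta_z>0}m_z\circ S^0_{\delta-e_z}&&(\delta\in\Delta_{L+1}),\\
S^2_\delta&=\sum_{z:\,\delta_z>0}\tilde m_z\circ ES^1_{\delta-e_z}&&(\delta\in\Delta_{L+2}).
\end{align*}
Each $S^2_\delta$ lies in some $V_{u_2}(\gamma)$. Suppose that they all have dimension at most $d$. Then every space displayed has dimension exactly $d$, and each sum equals each of its summands:
\[
S^1_{\delta+e_z}=m_z\circ S^0_\delta\quad(\delta\in\Delta_L),\qquad
S^2_{\delta+e_z}=\tilde m_z\circ ES^1_\delta\quad(\delta\in\Delta_{L+1}).
\]
Write $m^\delta$ for the entrywise product $\prod_zm_z^{\delta_z}$. The first identity shows that $m^{-\delta}\circ S^1_\delta$ is unchanged when one unit of $\delta\in\Delta_{L+1}$ is moved between coordinates. The second shows the same for $\tilde m^{-\delta}\circ ES^1_\delta$. Such moves connect $\Delta_{L+1}$. So these are fixed $d$-dimensional spaces $W$ and $\tilde W$, and
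\[
\tilde m^{-\delta}\circ E(m^\delta\circ W)=\tilde W\qquad(\delta\in\Delta_{L+1}).
\]
The space $W$ contains a positive vector $\eta$. As $d<k$, some $\xi\ne0$ is orthogonal to $\tilde W$. The last identity gives
\[
\sum_{h:\,\xi_h\ne0}\ \sum_g\xi_hE(h,g)\eta_g\;\mu_{gh}^{\otimes(L+1)}=0,
\qquad\text{where }\mu_{gh}(z)=\frac{M(g,z)}{\tilde M(h,z)}.
\]
Let $g$ index the largest row of $M$, and let $h$ index the smallest row of $\tilde M$ among those with $\xi_h\ne0$. Then $\mu_{gh}$ is strictly larger than every other vector in the sum. By Lemma~\ref{lem:isolate}, $\xi_hE(h,g)\eta_g=0$, although all three factors are non-zero.
\end{proof}

\begin{prop}\label{prop:bounded}
Let $Z$ be a set of taxa with $f(D)\le|Z|\le n-4$. If all nodes of $T|_Z$, or all nodes of $T'|_Z$, have degree at most $D+1$, then $\rho$ is flat.
\end{prop}

\begin{proof}
By symmetry we may assume the condition on $T|_Z$. We first find a common cut. Recall that for any set of at least two leaves of a binary tree, some edge has at least a third of the set on each side. Refine $T|_Z$ and $T'|_Z$ to binary trees. As $|Z|\ge6b_k$, the first has a split $Z_1|Z_2$ with $|Z_1|\ge3b_k$ and $|Z_2|\ge2b_k$. The second has an edge with at least $b_k$ members of $Z_1$ on each side. One of its sides contains a set $R$ of $b_k$ members of $Z_2$, and the other a set $C$ of $b_k$ members of $Z_1$. Then $C|R$ is a cut of both $T$ and $T'$.

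Fix the taxa outside $C\cup R$ in an informative pattern, of composition $c_1$. Apply Lemma~\ref{lem:span}, with $d=k$, at the two tops in $T|_{C\cup R}$. We obtain $\alpha_0,\beta_0$ with the following property. For each $\alpha\in\Delta_2$ we can choose $k$ patterns on $C$ of composition $\alpha_0+\alpha$ with independent vectors, and likewise on $R$ for each $\beta_0+\beta$ with $\beta\in\Delta_2$.

By \eqref{eq:cut}, the corresponding $k\times k$ block of $P$ is a product $\mathbf U_\alpha\mathbf V_\beta$ of invertible matrices depending only on $\alpha$ and on $\beta$, respectively. The block of $P'$ is a product $\mathbf U'_\alpha\mathbf V'_\beta$ of $k\times k$ matrices in the same way. All patterns in the block have one composition. So with $c=c_1+\alpha_0+\beta_0$,
\[
\mathbf U'_\alpha\mathbf V'_\beta=\rho(c+\alpha+\beta)\,\mathbf U_\alpha\mathbf V_\beta.
\]
Taking logarithms of absolute determinants shows that the symmetric function
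\[
\Phi(z_1,z_2,z_3,z_4)=\log\rho(c+e_{z_1}+e_{z_2}+e_{z_3}+e_{z_4})
\]
is a function of $(z_1,z_2)$ plus a function of $(z_3,z_4)$. The effect on $\Phi$ of changing $z_1$ is therefore independent of $z_3$ and $z_4$, and by symmetry also of $z_2$. Hence $\Phi=\sum_i\log t_{z_i}$ for some positive $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Apply Proposition~\ref{prop:bounded} to any $n-4$ taxa, and then Lemma~\ref{lem:flat}.
\end{proof}

\section{Identifiability of trees: arbitrary degree}\label{app:all}

When nodes of high degree are present, $\rho$ need not be flat. We use their many branches to compare the trees directly.

\begin{prop}\label{prop:star}
If $T|_S$ and $T'|_S$ are both stars for some set $S$ of $k^6+11$ taxa, then $T=T'$.
\end{prop}

\begin{proof}
Root $T$ and $T'$ at the centers $v,v'$ of these stars. We show that they induce the same rooted tree on any three taxa, say $Y=\{1,2,3\}$.

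At most six members of $S$ lie in a branch at $v$ or $v'$ that meets $Y$. From the others choose a set $J$ of $k^6$ taxa, another taxon $j_0$, and four more taxa, at which we fix an informative pattern. Fix all remaining taxa outside $Y\cup\{j_0\}\cup J$ arbitrarily. For $y$ on $Y$, $z$ at $j_0$ and $x$ on $J$, the slice of $P$ is
\[
P(y,z,x)=\sum_hG_h(y,z)\prod_{j\in J}M_j(h,x_j),\qquad G_h(y,z)=A_h(y)M_{j_0}(h,z),
\]
where $h$ is the state at $v$ and the matrices are regular. Write $P'$ in the same way with primes.

For each $j\in J$, record the indices $h_+,h_-$ of the largest and smallest rows of $M_j$, and the indices $h'_+,h'_-$ for $M'_j$. Some $k^2$ members of $J$ have the same record. Shrink $J$ to these by fixing the states of the others, and absorb the resulting factors into $A_h$ and $A'_{h'}$. Note that $h_+\ne h_-$ and $h'_+\ne h'_-$.

If $\omega,\tilde\omega\in[k]^4$ have the same composition, then \eqref{eq:rho} gives $P(\omega,x)P'(\tilde\omega,x)=P(\tilde\omega,x)P'(\omega,x)$ for every $x$. That is,
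\[
\sum_{h,h'}\bigl(G_h(\omega)G'_{h'}(\tilde\omega)-G_h(\tilde\omega)G'_{h'}(\omega)\bigr)
\bigotimes_{j\in J}\bigl(M_j(h,\cdot)\circ M'_j(h',\cdot)\bigr)=0.
\]
In every position, the pair $(h_+,h'_+)$ gives the strictly largest vector and $(h_-,h'_-)$ the strictly smallest. By Lemma~\ref{lem:isolate}, their coefficients vanish. So for each sign, $G'_{h'_\pm}/G_{h_\pm}$ is a symmetric function of its four arguments. It has the form $r(y)t_z$. Exchanging $z$ with a coordinate of $y$ shows that $r(y)/t^{c(y)}$ does not depend on that coordinate. Hence
\begin{equation}\label{eq:pm}
A'_{h'_\pm}(y)=\kappa_\pm\,t_\pm^{c(y)}A_{h_\pm}(y)
\end{equation}
for positive constants $\kappa_\pm$ and positive vectors $t_\pm$.

Regard $A_h$ as a matrix in the states of two members of $Y$, with the third fixed. It is regular if the two lie in the same branch at $v$, and has rank one otherwise. By \eqref{eq:pm}, the branches at $v$ and at $v'$ partition $Y$ in the same way. If this partition has more than one block, it determines the rooted tree on $Y$.

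Suppose then that $Y$ lies in one branch in each tree, and that the rooted trees differ. By symmetry, we may assume that $T$ displays the rooted triple $12|3$ and $T'$ does not. Let $u,u'$ be the medians of $Y$ in the two trees. In $T$, the path from the root meets the subtree spanned by $Y$ strictly between $u$ and $3$. Thus
\[
A_h(y)=\sum_gM_1(g,y_1)\,M_2(g,y_2)\,\bigl(E\diag(F(h,\cdot))\tilde E\bigr)(g,y_3),
\]
with $M_1,M_2,E,\tilde E,F$ regular. In $T'$, after exchanging $1$ and $2$ if necessary, that path arrives at $u'$ or between $u'$ and $1$. Thus
\[
A'_{h'}(y)=\sum_gK_{h'}(g,y_1)\,M'_2(g,y_2)\,M'_3(g,y_3),
\]
again with regular matrices. By \eqref{eq:pm} and Kruskal's theorem, there are permutations $\sigma_\pm$ such that
\begin{align*}
M'_2(\sigma_\pm(g),\cdot)&\propto t_\pm\circ M_2(g,\cdot),\\
M'_3(\sigma_\pm(g),\cdot)&\propto t_\pm\circ\bigl((E(g,\cdot)\circ F(h_\pm,\cdot))\tilde E\bigr).
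\end{align*}
Taking largest rows in the first line gives $t_+\propto t_-$, and then $\sigma_+=\sigma_-$. The second line now gives $F(h_+,\cdot)\propto F(h_-,\cdot)$, which contradicts the invertibility of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
By Lemma~\ref{lem:flat}, we may assume that $\rho$ is not flat. Put $s=k^6+11$. Proposition~\ref{prop:bounded}, with $D=f(s)$ and any $n-4$ taxa, shows that $T$ has a node of degree greater than $f(s)$. So $T|_Z$ is a star for some set $Z$ of $f(s)$ taxa. The same proposition, with $D=s$, shows that $T'|_Z$ has a node of degree greater than $s$. Hence both trees induce stars on some $s$ members of $Z$, and Proposition~\ref{prop:star} applies.
\end{proof}

\section{Identifiability of generic parameters: small trees}\label{app:generic}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
We may take $m\ge4$ minimal with $m!>4k$. Then $m-2\le k$, so there is a composition $\beta_0$ with sum $m$ whose non-zero entries are $2,2,1,\dots,1$. It is informative and has $m!/4>k$ patterns. Every composition that is entrywise at least $\beta_0$ is also informative and has more than $k$ patterns. Since $n-3\ge m$, we can fix such a composition $c\in\Delta_{n-3}$.

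Let $\{1,2\}$ be a cherry of $T$. Write $P(a,b,y)=U(a,b)^{\mathsf T}W(y)$, where $U(a,b)=M_1(\cdot,a)\circ M_2(\cdot,b)$. We impose three conditions.
\begin{enumerate}
\item[(i)] For each bipartition $A|B$ with $2\le|A|\le|B|$ that is not a split of $T$, the $A|B$ flattening of $P$ has $k+1$ independent columns whose patterns on $B$ share an informative composition.
\item[(ii)] For each state $z$, the vectors $W(y)$ with $c(y)=c+e_z$ span $\R^k$.
\item[(iii)] All coordinates of $U(1,2)$ in the basis $U(1,1),\dots,U(k,1)$ are non-zero.
\end{enumerate}

Each condition follows from the non-vanishing of finitely many determinants. To see that such a determinant does not vanish identically on the model, it suffices to make it non-zero with arbitrary real edge matrices. This is because the regular matrices form a non-empty open set, and the normalization in Appendix~\ref{app:tools} only rescales $P$ and the rows of the pendant matrices.

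For (iii), the second column of $M_2$ can be chosen freely. For (ii), choose distinct patterns $y^1,\dots,y^k$ of composition $c+e_z$. Let $M_1$ and all internal matrices be the identity, let $M_2$ have all entries $1$, and for $i\ge3$ let row $g$ of $M_i$ be the indicator of $y^g_i$. Then $\bigl(P(a,1,y^g)\bigr)_{a,g}$ is the identity matrix.

For (i), as $T$ is binary, some internal edge $e$ has members of both $A$ and $B$ on each side. Let it divide $B$ into $B_1,B_2$, with $|B_2|\ge2$, and choose $a_1,a_2\in A$ on the respective sides. Put the all-ones matrix on $e$ and on the edges to $A\setminus\{a_1,a_2\}$. Put the identity on the other internal edges and on the edges to $a_1,a_2$. A row of the flattening with states $(g,h)$ at $a_1,a_2$ is then
\[
y\mapsto F_g(y|_{B_1})\,H_h(y|_{B_2}).
\]
By the choice of the remaining pendant matrices, each $F_g$ and each $H_h$ can be made the indicator of any pattern, or the constant $1$.

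Since $|B|\ge m$, we can choose distinct patterns $y^0,\dots,y^k$ on $B$ with a common composition that is entrywise at least $\beta_0$. We can also arrange that $y^0$ agrees with $y^1$ on $B_1$ and that $y^2$ does not. To do so, let $y^1$ have different states at two leaves of $B_2$. Exchange these to get $y^0$, and exchange one of them with a different state in $B_1$ to get $y^2$. For $g\in[k]$, let $F_g,H_g$ be the indicators of the two restrictions of $y^g$, except that $H_2=1$. For $g\ne2$, row $(g,g)$ is the indicator of $y^g$. Rows $(1,2)$ and $(2,2)$ form an identity matrix in columns $y^0,y^2$. So the $k+1$ columns are independent.

\smallskip
Now assume (i)--(iii), and let $(T',P',w')$ give the same distribution. On columns of one informative composition, \eqref{eq:rho} merely rescales the rows of a flattening. By (i) and \eqref{eq:cut}, every split of every binary refinement of $T'$ is therefore a split of $T$. So $T$ is the only binary refinement of $T'$, which forces $T'=T$.

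Write $P'(a,b,y)=U'(a,b)^{\mathsf T}W'(y)$, and put $\rho_{abz}=\rho(c+e_a+e_b+e_z)$. By (ii), choose $k$ patterns of composition $c+e_z$ whose vectors $W(y)$ are the rows of an invertible matrix $\mathbf W_z$. Let $\mathbf W'_z$ be the corresponding matrix for $P'$. Then
\[
\mathbf W'_zU'(a,b)=\rho_{abz}\mathbf W_zU(a,b).
\]
The right sides span $\R^k$, so $\mathbf W'_z$ is invertible. With $\mathbf H_z=(\mathbf W'_z)^{-1}\mathbf W_z$, every $U(a,b)$ is an eigenvector of $\mathbf H_z^{-1}\mathbf H_1$, with eigenvalue $\rho_{abz}/\rho_{ab1}$. By (iii), this matrix is a scalar $t_z$. As $\rho_{abz}$ is symmetric in its indices, $\rho_{abz}=t_at_bt_z\rho_{111}$. So $P'$ agrees with a multiple of a tilt of $P$ on $c+\Delta_3$, and by Lemma~\ref{lem:extend} it does so everywhere.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allman et~al.(2010)]{AHR}
Allman, E.S., Holder, M.T., Rhodes, J.A., 2010. Estimating trees from filtered data: identifiability of models for morphological phylogenetics. J. Theor. Biol. 263, 108--119. arXiv:0905.4542.

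\bibitem[Allman et~al.(2009)]{AMR}
Allman, E.S., Matias, C., Rhodes, J.A., 2009. Identifiability of parameters in latent structure models with many observed variables. Ann. Statist. 37, 3099--3132.

\bibitem[Allman and Rhodes(2006)]{AR06}
Allman, E.S., Rhodes, J.A., 2006. The identifiability of tree topology for phylogenetic models, including covarion and mixture models. J. Comput. Biol. 13, 1101--1113.

\bibitem[Allman and Rhodes(2008)]{AR08}
Allman, E.S., Rhodes, J.A., 2008. Identifying evolutionary trees and substitution parameters for the general Markov model with invariable sites. Math. Biosci. 211, 18--33.

\bibitem[Andersen(1970)]{Andersen}
Andersen, E.B., 1970. Asymptotic properties of conditional maximum-likelihood estimators. J. Roy. Statist. Soc. B 32, 283--301.

\bibitem[Chang(1996)]{Chang}
Chang, J.T., 1996. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. Math. Biosci. 137, 51--73.

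\bibitem[Clark et~al.(2005)]{Clark}
Clark, A.G., Hubisz, M.J., Bustamante, C.D., Williamson, S.H., Nielsen, R., 2005. Ascertainment bias in studies of human genome-wide polymorphism. Genome Res. 15, 1496--1502.

\bibitem[Felsenstein(1992)]{Fel92}
Felsenstein, J., 1992. Phylogenies from restriction sites: a maximum-likelihood approach. Evolution 46, 159--173.

\bibitem[Kruskal(1977)]{Kruskal}
Kruskal, J.B., 1977. Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. Linear Algebra Appl. 18, 95--138.

\bibitem[Lewis(2001)]{Lewis}
Lewis, P.O., 2001. A likelihood approach to estimating phylogeny from discrete morphological character data. Syst. Biol. 50, 913--925.

\bibitem[Nielsen(2004)]{Nielsen}
Nielsen, R., 2004. Population genetic analysis of ascertained SNP data. Hum. Genomics 1, 218--224.

\bibitem[Nylander et~al.(2004)]{Nyl}
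Nylander, J.A.A., Ronquist, F., Huelsenbeck, J.P., Nieves-Aldrey, J.L., 2004. Bayesian phylogenetic analysis of combined data. Syst. Biol. 53, 47--67.

\bibitem[Semple and Steel(2003)]{SS}
Semple, C., Steel, M., 2003. Phylogenetics. Oxford University Press.

\bibitem[Steel(1994)]{Steel}
Steel, M., 1994. Recovering a tree from the leaf colourations it generates under a Markov model. Appl. Math. Lett. 7, 19--23.

\bibitem[Steel et~al.(1993)]{SHP}
Steel, M.A., Hendy, M.D., Penny, D., 1993. Parsimony can be consistent! Syst. Biol. 42, 581--587.

\bibitem[Tamuri and Goldman(2017)]{TG}
Tamuri, A., Goldman, N., 2017. Avoiding ascertainment bias in the maximum likelihood inference of phylogenies based on truncated data. bioRxiv 186478.

\end{thebibliography}
\end{document}
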